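\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}

\title{The random horizon generated by competition\\ in a stopping game with an unknown state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Several firms test the same candidate, whose type is either good or bad, by observing private Brownian signals. The first firm to stop hires the candidate. Each firm thus faces a stopping problem with a state-dependent random horizon, the law of which is determined in equilibrium. We assume that discount rates are positive and that hiring is unprofitable under the prior. For every Nash equilibrium, we determine the tail of the horizon up to constant factors and the stopping boundaries up to a bounded error. Both the exponential rate and the polynomial correction are explicit, and they depend only on the signal-to-noise ratios. For symmetric equilibria between $N$ identical firms with signal-to-noise ratio $\omega$, we obtain exact asymptotics. The residual horizon becomes infinite in the bad state and exponential with rate $\frac{\omega^2}{2}\frac{\sqrt N-1}{\sqrt N+1}$ in the good state, and the belief at which a firm hires converges to the threshold found by Ekstr\"om and Wang for a single firm with that horizon.
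\end{abstract}

\section{Introduction}\label{intro}

An agent who takes time to learn the quality of an opportunity may lose it to a competitor, and good opportunities are lost faster than bad ones. Ekstr\"om and Wang \cite{EW} model this by a random horizon $\gamma$ whose law depends on an unknown state $\theta\in\{0,1\}$. In their hiring problem, a firm observes a Brownian motion with state-dependent drift and solves
\begin{equation}\label{osp}
\sup_\tau\E\left[e^{-r\tau}\left(d1_{\{\theta=1\}}-c1_{\{\theta=0\}}\right)1_{\{\tau<\gamma\}}\right],
\end{equation}
where $\gamma$ is exponentially distributed with a given rate $\lambda_\theta$. It is optimal to hire when the posterior odds reach an explicit constant.

The competitors are not modelled in \eqref{osp}. If they are firms of the same kind, each with its own signal, then the horizon of one firm is the first stopping time of the others, and its law can no longer be chosen freely. We ask what this law is, and whether the solution of \eqref{osp} describes what competing firms do. The difficulty is that the optimal boundary at a given time depends on the future law of the horizon, while that law depends on the whole past of the boundaries.

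We study this game for $N\geq2$ firms with signal-to-noise ratios $\omega_1,\dots,\omega_N$. Throughout, discount rates are positive and hiring is unprofitable under the prior. Let $s>0$ solve
\begin{equation}\label{s}
s^2=\sum_{i=1}^N(\omega_i-s)_+^2,
\end{equation}
and let $\tau_*$ be the time at which the candidate is hired. Theorem~\ref{main1} shows that in \emph{every} Nash equilibrium,
\begin{equation}\label{K}
\P(\tau_*>t\,\vert\,\theta=1)\asymp (1+t)^{-K}e^{-s^2t/2},\qquad
K=\frac{\frac32\sum_{\omega_i>s}\omega_i+\frac12\sum_{\omega_i=s}\omega_i}{s+\sum_i(\omega_i-s)_+},
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants. The theorem also gives the horizon of each firm to the same precision, and its stopping boundary up to a bounded error. The prior, the payoffs and the discount rates affect none of the exponents. For identical firms, $K=\frac32\sqrt N$.

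Bounds of this kind leave room for persistent waves of hiring, in which firms hurry because they expect their rivals to hurry. Theorem~\ref{main2} excludes such waves in every symmetric equilibrium between identical firms. The ratio in \eqref{K} then converges, and the equilibrium threshold converges to the solution of \eqref{osp} with
\[\lambda_0=0,\qquad \lambda_1=\frac{\omega^2}{2}\,\frac{\sqrt N-1}{\sqrt N+1}.\]
The hiring problem of \cite{EW} is therefore the long-run limit of these equilibria, with both of its rates determined by the game. We do not prove this finer convergence for asymmetric equilibria. Uniqueness of equilibrium is neither claimed nor needed.

Preemption games in which private information evolves over time are studied by Hopenhayn and Squintani \cite{HS}. Private learning about a common state is considered in \cite{Bai} and \cite{BLM}, where the signals are conclusive Poisson arrivals; see also the exit game in \cite{MS}. For diffusions, related models include a stopping game with independent privately observed processes and no common unknown state (\cite{GG}), a game with uncertain competition (\cite{DE}) and a mean field game of sequential testing (\cite{CZ}).

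The closest asymptotic results come from social learning. Harel, Mossel, Strack and Tamuz \cite{HMST} use a fixed-point argument to find the exponential rate at which a wrong consensus among identical myopic agents becomes unlikely; see \cite{HST} and \cite{Liu} for strategic agents. For identical firms, our rate $s^2/2$ is their rate for Gaussian signals, and the mechanism behind it is the same. Those results concern the exponential scale, in models without preemption. The contributions here are the polynomial correction, the treatment of heterogeneous firms in all equilibria, and the convergence theorem. The number $3/2$ has the same origin as Bramson's logarithmic correction for the KPP equation \cite{Br}. We also borrow from that literature the idea that a front is located by the slope of a linear profile far away from it, see \cite{BBHR} and \cite{NRR}.

We first use the measure change of \cite{EW} to show that all equilibria consist of first-passage times. Two estimates for such times then give \eqref{K}. For the convergence theorem, we use the result of Ekstr\"om and Janson \cite{EJ} that a boundary is recovered from its first-passage law by an optimal stopping problem running backwards in time. A symmetric equilibrium boundary is thus the free boundary of two stopping problems, one looking at the future and one at the past. Comparing them at times when the normalised survival probability is nearly extremal gives a maximum principle. We end with two examples.

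\section{Problem specification}\label{spec}

Let $\theta$ be a Bernoulli random variable with $\P(\theta=1)=\pi\in(0,1)$, and let $W^1,\dots,W^N$, $N\geq2$, be independent Brownian motions, independent of $\theta$. We write $\P_0$ and $\P_1$ for the conditional laws given $\theta=0$ and $\theta=1$. Firm $i$ observes
\[X^i_t=\omega_i\theta t+W^i_t,\]
where $\omega_i>0$. Equivalently, it observes the log-likelihood ratio
\[Y^i_t=\omega_iX^i_t-\tfrac12\omega_i^2t=(\theta-\tfrac12)\omega_i^2t+\omega_iW^i_t.\]

A strategy of firm $i$ is a stopping time $\tau_i\in[0,\infty]$ of the right-continuous filtration $\F^i$ generated by $X^i$ and an independent private random variable, so randomisation is allowed. The first firm to stop hires the candidate, and ties are broken uniformly at random. The payoff of firm $i$ is
\begin{equation}\label{payoff}
\E\left[e^{-r_i\tau_i}\left(d_i1_{\{\theta=1\}}-c_i1_{\{\theta=0\}}\right)1_{\{\text{firm $i$ hires}\}}\right],
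\end{equation}
where $c_i,d_i>0$. If no firm stops, all payoffs are zero. An \emph{equilibrium} is a profile $(\tau_1,\dots,\tau_N)$ in which each $\tau_i$ maximises \eqref{payoff} given the other strategies. Our standing assumption is
\begin{equation}\label{standing}
r_i>0\qquad\text{and}\qquad k_i:=\frac{(1-\pi)c_i}{\pi d_i}>1,\qquad i=1,\dots,N.
\end{equation}

We put $\tau_*=\min_i\tau_i$, and we call $\gamma_i=\min_{j\neq i}\tau_j$ the horizon of firm $i$. For $\theta=0,1$, let
\[G^i_\theta(t)=\P_\theta(\tau_i>t),\qquad G^i_\theta(0-)=1.\]
The stopping times are independent given the state. On $\F^i_t$ the measures $\P_0$ and $\P_1$ are equivalent, with $d\P_1/d\P_0=e^{Y^i_t}$.

\begin{remark}
A firm may also observe whether the candidate is still available. This gives it no further strategies, since the game ends at the first stopping time; see \cite[Section 3]{EW}. The information is reflected in the posterior odds \eqref{odds} below.
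\end{remark}

\section{Reformulation using a measure change}\label{reform}

In this section we reduce equilibria to first-passage times. An offer made by firm $i$ at time $t$ succeeds in state $\theta$ with probability
\begin{equation}\label{F}
F^i_\theta(t)=\int_0^1\prod_{j\neq i}\left((1-v)G^j_\theta(t)+vG^j_\theta(t-)\right)dv,
\end{equation}
as is seen by breaking ties with independent uniform priorities. We now drop the index $i$. After the change of measure used in \cite{EW}, the payoff \eqref{payoff} equals $\pi d\,J(\tau)$, where
\[J(\tau)=\E_0\left[g(\tau,Y_\tau)\right],\qquad g(t,y)=e^{-rt}\left(F_1(t)e^y-kF_0(t)\right),\]
and the reward is zero at $t=\infty$.

Consider this problem for arbitrary non-increasing functions $F_0,F_1:[0,\infty)\to[0,1]$, and let
\[V(t,y)=\sup_\sigma\E_0\left[g(t+\sigma,y+Y_\sigma)\right]\geq0.\]
Since $\E_0[\sup_te^{Y_t-rt}]<\infty$, general optimal stopping theory applies. For each $y$, the process $V(t,y+Y_t)$ is the Snell envelope of $g(t,y+Y_t)$, and every optimal $\tau$ satisfies $V(\tau,Y_\tau)=g(\tau,Y_\tau)$ on $\{\tau<\infty\}$. This holds for Borel rewards, with or without randomisation, see \cite{EK} and \cite{ELM}. If $g$ and $V$ are continuous, then the first entry time into $\{V=g\}$ is optimal, see \cite{PS}.

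If $\tilde J$ corresponds to another pair $(\tilde F_0,\tilde F_1)$, then $\E_0[e^{Y_\tau};\tau<\infty]\leq1$ gives
\begin{equation}\label{stab}
\sup_\tau\vert J(\tau)-\tilde J(\tau)\vert\leq(1+k)\max_\theta\sup_{t\geq0}e^{-rt}\vert F_\theta(t)-\tilde F_\theta(t)\vert.
\end{equation}
The same estimate shows that $V$ is continuous in $y$, that it is jointly continuous if $F_0,F_1$ are continuous, and that locally uniform convergence of $F_0,F_1$ implies that of $V$.

For fixed $\sigma$, the difference $\E_0[g(t+\sigma,y+Y_\sigma)]-g(t,y)$ is affine in $e^y$, with slope $\E_1[e^{-r(t+\sigma)}F_1(t+\sigma)]-e^{-rt}F_1(t)\leq0$. Hence $V-g$ is non-increasing in $y$, and
\[\{V=g\}=\{(t,y):y\geq b(t)\}\]
for an extended real-valued function $b$.

\begin{lemma}\label{basic}
Let $\tau$ be a strategy, let $\varepsilon>0$, and let $\sigma$ be a stopping time with $Y_\sigma\geq b(\sigma)+\varepsilon$ on $\{\sigma<\infty\}$. Then
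\begin{equation}\label{gain}
J(\tau\wedge\sigma)-J(\tau)\geq(1-e^{-\varepsilon})\E_1\left[F_1(\sigma)\left(e^{-r\sigma}-e^{-r\tau}\right);\sigma<\tau\right].
\end{equation}
If $\tau$ is optimal and $G_\theta(t)=\P_\theta(\tau>t)$, then
\begin{itemize}
\item[(i)] $Y_\tau\geq b(\tau)$ a.s.\ on $\{\tau<\infty\}$;
\item[(ii)] $Y_t\leq b(t)$ a.s.\ on $\{\tau>t\}$, for each $t$ with $F_1(t)>0$;
\item[(iii)] $G_1/G_0$ is non-increasing and at most $1$ on $\{t:F_1(t)G_0(t)>0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $g(t,y)=g(t,y-\varepsilon)+(1-e^{-\varepsilon})e^{-rt}F_1(t)e^y$. On $\{\sigma<\tau\}$ we have
\[\E_0[g(\tau,Y_\tau-\varepsilon)\,\vert\,\F_\sigma]\leq V(\sigma,Y_\sigma-\varepsilon)=g(\sigma,Y_\sigma-\varepsilon),\]
so the first term makes a non-negative contribution to $J(\tau\wedge\sigma)-J(\tau)$. Changing measure in the second term and using the monotonicity of $F_1$ gives \eqref{gain}.

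Part (i) was noted above. For (ii), apply \eqref{gain} with $\sigma=t$ on $\{Y_t\geq b(t)+\varepsilon\}$ and $\sigma=\infty$ otherwise. For (iii), put $Q=G_1/G_0$, with $Q(0-)=1$. On the interval in question, (ii) gives $Q(t)=\E_0[e^{Y_t}\,\vert\,\tau>t]\leq e^{b(t)}$. By (i), $e^{Y_\tau}\geq Q(\tau)$ when $\tau$ lies in this interval, so $dG_1\leq Q\,dG_0$ as measures there. Since $dG_1=Q(t)\,dG_0+G_0(t-)\,dQ$, we obtain $dQ\leq0$.
\end{proof}

Call the pair $(F_0,F_1)$ \emph{ordered} if $F_0$ and $F_1/F_0$ are non-increasing with values in $(0,1]$. For such a pair, the break-even level
\[D(t)=\log\frac{kF_0(t)}{F_1(t)}\geq\log k>0\]
is non-decreasing, and $g(t,y)=ke^{-rt}F_0(t)(e^{y-D(t)}-1)$.

We will compare with the exponential case. For $\lambda\geq0$, let $\alpha_\lambda>1$ and $\beta_\lambda>0$ be given by
\begin{equation}\label{alpha}
\frac{\omega^2}{2}\alpha_\lambda(\alpha_\lambda-1)-\lambda\alpha_\lambda-r=0,\qquad
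\beta_\lambda=\log\frac{\alpha_\lambda}{\alpha_\lambda-1}.
\end{equation}
The value of the perpetual call,
\[v_\lambda(x)=\sup_\sigma\E_0\left[e^{-r\sigma}\left(e^{x+Y_\sigma-\lambda\sigma}-1\right)_+\right],\]
equals $e^x-1$ if and only if $x\geq\beta_\lambda$, and it is attained when $x+Y_t-\lambda t$ first reaches $[\beta_\lambda,\infty)$. This is the solution in \cite[Section 5]{EW} with $\lambda_0=0$ and $\lambda_1=\lambda$.

\begin{lemma}\label{bounds}
Let $(F_0,F_1)$ be ordered, and put $\beta(t)=b(t)-D(t)$.
\begin{itemize}
\item[(i)] We have $0\leq\beta(t)\leq\beta_0$. If $D(t+u)-D(t)\geq\lambda u$ for all $u\geq0$, then $\beta(t)\leq\beta_\lambda$.
\item[(ii)] Suppose that $F_0(\infty)>0$, $t_n\to\infty$ and $\limsup_n(D(t_n+u)-D(t_n))\leq\lambda u$ for all $u\geq0$. Then $\liminf_n\beta(t_n)\geq\beta_\lambda$.
\item[(iii)] There is a non-decreasing function $\varpi$ with $\varpi(0+)=0$, depending only on $\omega$ and $r$, such that $b(t)\leq b(t+h)+\varpi(h)$ for all $t,h\geq0$.
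\end{itemize}
\end{lemma}

\begin{proof}
Since $V\geq0$, we have $b\geq D$. Moreover,
\begin{equation}\label{norm}
\frac{V(t,D(t)+x)}{ke^{-rt}F_0(t)}=\sup_\sigma\E_0\left[e^{-r\sigma}\frac{F_0(t+\sigma)}{F_0(t)}\left(e^{x+Y_\sigma-D(t+\sigma)+D(t)}-1\right)\right].
\end{equation}
Under the condition in (i), which always holds for $\lambda=0$, the right-hand side is at most $v_\lambda(x)$. This proves (i). For (ii), let $x<\beta_\lambda$ and insert in \eqref{norm} the stopping time that attains $v_\lambda(x)$. By Fatou's lemma, the lower limit of \eqref{norm} along $t_n$ is at least $v_\lambda(x)>e^x-1$. Thus $\beta(t_n)>x$ for large $n$.

For (iii), let $e^{\varpi(h)}$ be the exercise boundary of an American call on $e^Y$ with strike $1$ and time $h$ to maturity. Under $\P_0$ the interest rate and the dividend yield of this call both equal $r$, so the boundary decreases to the strike as $h\downarrow0$, see \cite{Kim}. Put $b'=b(t+h)\geq D(t)$. For $0\leq u\leq h$,
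\[g(t+u,y)\leq ke^{-r(t+u)}F_0(t)\left(e^{(y\vee b')-D(t)}-1\right).\]
For $u=h$ the same bound holds for $V$, because $V(t+h,y)\leq V(t+h,y\vee b')=g(t+h,y\vee b')$. Consequently,
\[\frac{V(t,y)}{ke^{-rt}F_0(t)}\leq e^{b'-D(t)}-1+e^{b'-D(t)}\sup_{\sigma\leq h}\E_0\left[e^{-r\sigma}\left(e^{y-b'+Y_\sigma}-1\right)_+\right].\]
If $y\geq b'+\varpi(h)$, the right-hand side equals $e^{y-D(t)}-1$, and so $y\geq b(t)$.
\end{proof}

\begin{lemma}\label{unique}
Let $(F_0,F_1)$ be ordered and let $\tau$ be optimal. Then $G_\theta(0)=1$, and $G_0,G_1$ have a modulus of continuity that depends only on $\omega$, $r$ and $k$. If $F_0,F_1$ are continuous, then $b$ is lower semicontinuous, and
\[\tau_b:=\inf\{t\geq0:Y_t\geq b(t)\}\]
is the a.s.\ unique optimal strategy.
\end{lemma}

\begin{proof}
We have $\P_\theta(\tau\leq t)\leq\P_\theta(\max_{u\leq t}Y_u\geq\log k)$, which tends to zero with $t$. By Lemmas~\ref{basic} and \ref{bounds}(iii), on $\{t<\tau\leq t+h\}$ we have
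\[b(t)-\varpi(h)-\max_{u\leq h}(Y_{t+u}-Y_t)\leq Y_t\leq b(t).\]
For $h\leq1$ this has probability at most $C(\varpi(h)+\sqrt h)/\sqrt t$, by the independence of increments. These two bounds give the modulus.

If $F_0,F_1$ are continuous, then $\{V=g\}$ is closed and $\tau_b$ is optimal. Any optimal $\tau$ satisfies $\tau_b\leq\tau\leq\tau_{b+\varepsilon}$, by Lemma~\ref{basic}(i) and \eqref{gain}. Finally, $\tau_{b+\varepsilon}$ decreases to $\inf\{t:Y_t>b(t)\}$ as $\varepsilon\downarrow0$, and this time equals $\tau_b$ a.s.\ by \cite[Lemma 6.2]{EJ}.
\end{proof}

\begin{proposition}\label{eq}
In every equilibrium, the functions $G^i_\theta$ are continuous and positive, $G^i_0\geq1-1/k_i$, and the functions $F^i_\theta=\prod_{j\neq i}G^j_\theta$ form an ordered pair. Moreover,
\[\tau_i=\inf\{t\geq0:Y^i_t\geq b_i(t)\}\quad\text{a.s.},\]
where $b_i\geq\log k_i$ is lower semicontinuous and
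\begin{equation}\label{link}
\Big\vert b_i(t)+\sum_{j\neq i}\log G^j_1(t)\Big\vert\leq C,\qquad t\geq0,
\end{equation}
with $C$ depending only on the parameters of the model. An equilibrium exists. If the firms have identical parameters, there is a symmetric one, that is, one with $b_1=\dots=b_N$.
\end{proposition}

\begin{proof}
Take an equilibrium, and let $I$ be the interval of all $t\geq0$ such that $G^j_0(t-)>0$ for every $j$. It contains $0$, and all the functions \eqref{F} are positive on it. By Lemma~\ref{basic}(iii), and since $G^j_0$ and $G^j_1$ vanish together, $G^j_1\leq G^j_0$ on $I$. Hence $F^i_1\leq F^i_0$ on $I$, and $V\geq0$ gives $b_i\geq\log k_i$ there. By Lemma~\ref{basic}(i),
\[G^i_0(t)\geq\P_0\Big(\sup_uY^i_u<\log k_i\Big)=1-1/k_i,\qquad t\in I.\]
This bound and right-continuity show that $I$ is both closed and open in $[0,\infty)$, so $I=[0,\infty)$.

By \eqref{F}, the ratio $F^i_1(t)/F^i_0(t)$ lies between the values of the non-increasing function $\prod_{j\neq i}G^j_1/G^j_0$ at $t$ and at $t-$. Thus $(F^i_0,F^i_1)$ is ordered. Lemma~\ref{unique} now shows first that all $G^j_\theta$ are continuous, and then that $\tau_i=\tau_{b_i}$. The bound \eqref{link} follows from Lemma~\ref{bounds}(i) and the lower bound on $G^j_0$.

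For existence, let $\mathcal C$ be the set of families $(R^i_0,R^i_1)_{i\leq N}$ of continuous functions vanishing at $0$ such that $R^i_0$ and $R^i_1-R^i_0$ are non-decreasing. This set is convex, and closed under locally uniform convergence. Each element defines ordered pairs $F^i_\theta=\exp(-\sum_{j\neq i}R^j_\theta)$, and we map it to the family $(-\log G^i_\theta)$ of the unique best responses. The image lies in $\mathcal C$ by Lemma~\ref{basic}(iii). It is relatively compact by Lemma~\ref{unique} and the bound $G^i_\theta(t)\geq\P_\theta(\max_{u\leq t}Y^i_u<\log k_i)>0$.

To check continuity, let $F^n_\theta\to F_\theta$ locally uniformly, with best responses $\tau^n$ and $\tau_b$. Locally uniform convergence of the rewards and values gives $\liminf\tau^n\geq\tau_b$ pathwise. By \eqref{stab}, $J(\tau^n)\to\sup J$. Hence \eqref{gain} shows that $(e^{-r\tau_{b+\varepsilon}}-e^{-r\tau^n})_+\to0$ in $\P_1$-probability for every $\varepsilon>0$. It follows that $\tau^n\wedge t\to\tau_b\wedge t$ in probability under both measures, for every $t$. The survival functions therefore converge, locally uniformly. The Schauder--Tychonoff theorem gives a fixed point, which is an equilibrium. For identical firms, apply it on the diagonal of $\mathcal C$.
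\end{proof}

In equilibrium we thus have $F^i_\theta(t)=\P_\theta(\gamma_i>t)$. As in \cite{EW}, the posterior odds of firm $i$, given its signal and the event $\{\gamma_i>t\}$, are
\begin{equation}\label{odds}
\Phi^{\circ,i}_t=\frac{\pi}{1-\pi}\,\frac{F^i_1(t)}{F^i_0(t)}\,e^{Y^i_t}=\frac{c_i}{d_i}\,e^{Y^i_t-D_i(t)}.
\end{equation}
The firm hires when these odds reach $(c_i/d_i)e^{b_i(t)-D_i(t)}$.

\section{Two first-passage estimates}\label{passage}

Equation \eqref{s} has a unique positive solution, and $s<\max_i\omega_i$. Let $\chi_i$ be $3/2$, $1/2$ or $0$ according as $\omega_i>s$, $\omega_i=s$ or $\omega_i<s$. With $K$ as in \eqref{K}, define
\begin{equation}\label{exponents}
\begin{gathered}
\eta_i=\Big(1-\frac{s}{\omega_i}\Big)_+,\qquad \rho_i=\frac{(\omega_i-s)_+^2}{2},\qquad a_i=\frac{s^2}{2}-\rho_i,\\
\kappa_i=\frac{K-\chi_i}{1-\eta_i},\qquad \nu_i=K-\kappa_i=\chi_i-\eta_i\kappa_i.
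\end{gathered}
\end{equation}
The definition of $K$ can be written $K(1+\sum_i\frac{\eta_i}{1-\eta_i})=\sum_i\frac{\chi_i}{1-\eta_i}$, which says that $\sum_i\nu_i=K$. Also $K\geq3/2$, since some $\omega_i$ exceeds $s$. Thus
\begin{equation}\label{sums}
a_i=\sum_{j\neq i}\rho_j\geq0,\qquad\kappa_i=\sum_{j\neq i}\nu_j\geq0.
\end{equation}

We again fix a firm and drop its index. In this section $b>0$ is any finite lower semicontinuous function, $G_1(t)=\P_1(\tau_b>t)$, and
\[m(t)=at+\kappa\log(1+t),\qquad z(t)=b(t)-m(t).\]
The letter $C$ denotes positive constants that depend only on the parameters of the model.

Let $B$ be a Brownian motion from $0$ with no drift and variance $\omega^2$ per unit time. If $\omega\geq s$, then $a=\omega^2(\frac12-\eta)$ and $\rho=\omega^2\eta^2/2$, so Girsanov's theorem gives
\begin{equation}\label{girsanov}
\P_1\left((Y_u-au)_{u\leq t}\in\cdot\,\right)=e^{-\rho t}\,\E\left[e^{\eta B_t};(B_u)_{u\leq t}\in\cdot\,\right].
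\end{equation}
Let $p_t$ be the density of $B_t$, and let
\[\psi_t(y,x)=p_t(x-y)-p_t(x+y)=p_t(x-y)\big(1-e^{-2xy/(\omega^2t)}\big),\qquad x,y\geq0,\]
be the transition density with killing at zero. It vanishes when $xy=0$, and $\partial_x\partial_y\psi_t=-p_t''(x-y)-p_t''(x+y)$. Therefore
\begin{equation}\label{kernel}
\psi_t(y,x)\leq Cxy\,t^{-3/2},\qquad\vert\partial_y\psi_t(y,x)\vert\leq Cx\,t^{-3/2},\qquad\vert\partial_t\psi_t(y,x)\vert\leq Cxy\,t^{-5/2}.
\end{equation}

Suppose that $T$ is the first passage time of $B$ over a lower semicontinuous boundary which is at most $l$ on $[0,t]$, and that $\P(T=t)=0$. From the paths that stay below $l$, subtract those with $T<t$. By the strong Markov property, the density of $l-B_t$ on $\{T>t\}$ at $x>0$ is
\begin{equation}\label{split}
\begin{split}
\psi_t(l,x)\P(T>t/2)&+\E\left[\psi_t(l,x)-\psi_{t-T}(l-B_T,x);T\leq t/2\right]\\
&-\E\left[\psi_{t-T}(l-B_T,x);t/2<T<t\right].
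\end{split}
\end{equation}

The next estimate is of the kind used in \cite{Br}. We give a proof since the dependence on $M$ matters.

\begin{lemma}\label{upper}
Let $M\geq1$, and let $T$ be the first passage time of $B$ over $f(u)=M+\kappa\log(1+u)$. Then $\E[f(T)]\leq CM$, and for $t\geq1$ and $x>0$,
\begin{equation}\label{ballot}
\P(f(t)-B_t\in dx,\,T>t)\leq CM^2x\,t^{-3/2}\,dx,\qquad\P(T>t)\leq CM^2t^{-1/2}.
\end{equation}
Consequently, if $t\geq0$ and $\vert z\vert\leq M$ on $[0,t]$, then
\begin{equation}\label{Gupper}
G_1(t)\leq CM^3e^{\eta z(t)}(1+t)^{-\nu}e^{-\rho t}.
\end{equation}
\end{lemma}

\begin{proof}
The reflection principle gives $\P(T>u)\leq Cf(u)/\sqrt u$. Hence
\[\E[f(T)]=M+\kappa\int_0^\infty\frac{\P(T>u)}{1+u}\,du\leq CM,\qquad\E[T\wedge t]\leq Cf(t)\sqrt t.\]
Use \eqref{split} with $l=f(t)$, drop the last term, and apply \eqref{kernel}. The density is at most
\[Cx\,t^{-3/2}\Big(l\,\P(T>t/2)+\E[f(T)]+\frac lt\,\E[T\wedge t]\Big)\leq CM^2x\,t^{-3/2}.\]
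By optional stopping, $\E[l-B_t;T>t]=l\,\P(T>t)+\E[B_T;T\leq t]\leq CM^2$. The second bound in \eqref{ballot} follows by integrating the first over $x\leq\sqrt t$ and using Markov's inequality for $x>\sqrt t$.

If $\omega<s$, then $\eta=\nu=\rho=0$ and \eqref{Gupper} is trivial. If $\omega=s$, it follows from the second bound in \eqref{ballot}. If $\omega>s$ and $t\geq1$, then \eqref{girsanov} and the first bound give
\[G_1(t)\leq CM^2t^{-3/2}e^{-\rho t}\int_{M-z(t)}^\infty xe^{\eta(f(t)-x)}\,dx.\]
This implies \eqref{Gupper}, since $0\leq M-z(t)\leq2M$ and $\nu=3/2-\eta\kappa$. For $t\leq1$, \eqref{girsanov} gives $G_1(t)\leq Ce^{\eta z(t)}$ directly.
\end{proof}

In the lower estimate, what matters is that the coefficient of $R$ is smaller than one.

\begin{lemma}\label{lower}
Let $R\geq0$. If $b\geq\log k$ and $z\geq-R$ on $[0,t]$, then
\[G_1(t)\geq C^{-1}e^{-3R/4}(1+t)^{-\nu}e^{-\rho t}.\]
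\end{lemma}

\begin{proof}
Put $y_0=\log k$. We first show that, for $R'\geq0$ and $t\geq0$,
\begin{equation}\label{base}
\P_1\big(Y_u<y_0+au+(\kappa\log(1+u)-R')_+\text{ for }u\leq t\big)\geq C^{-1}e^{-\eta R'}(1+t)^{-\nu}e^{-\rho t}.
\end{equation}
We may assume that $t\geq1$. If $\omega<s$, then $Y_u-au$ has negative drift and stays below $y_0$ forever with positive probability. If $\omega=s$, it has no drift and stays below $y_0$ until $t$ with probability of order $t^{-1/2}$.

If $\omega>s$, let $l=y_0+(\kappa\log(1+t/2)-R')_+$, so that $y_0\leq l\leq C\sqrt t$. By the formula for $\psi$, with probability at least $C^{-1}t^{-1/2}$ the process $B$ stays below $y_0$ until $t/2$ and $B_{t/2}\in[-2\sqrt t,-\sqrt t]$. From any such point, with probability at least $C^{-1}t^{-1}$ it stays below $l$ until $t$ and ends in $[l-1,l]$. By \eqref{girsanov}, the left-hand side of \eqref{base} is at least $C^{-1}t^{-3/2}e^{\eta l-\rho t}$, which proves \eqref{base}.

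If $a=0$, then $\eta=1/2$, and the lemma follows from \eqref{base} with $R'=R+y_0$. Suppose that $a>0$, and put $t_0=t\wedge((R+y_0)/a)$. Girsanov's theorem and the formula for $\psi$ give
\[\P_1\big(Y_u<y_0\text{ for }u\leq t_0,\ Y_{t_0}\leq0\big)\geq C^{-1}(1+t_0)^{-3/2}e^{-\omega^2t_0/8}.\]
For $0<u\leq t-t_0$ we have $b(t_0+u)\geq y_0+au+\kappa\log(1+u)$. The Markov property and \eqref{base} with $R'=0$ therefore yield
\[G_1(t)\geq C^{-1}(1+t_0)^{-3/2-\vert\nu\vert}e^{-(\omega^2/8-\rho)t_0}(1+t)^{-\nu}e^{-\rho t}.\]
If $\omega\geq s$, then $\eta\leq1/2$ and $\omega^2/8-\rho=a(\frac12+\eta)/2\leq a/2$. If $\omega<s$, then $\omega^2/8-\rho\leq a/4$. Since $at_0\leq R+y_0$, the factors involving $t_0$ are together at least $C^{-1}e^{-3R/4}$.
\end{proof}

\section{The horizon in equilibrium}\label{horizon}

We now combine the two estimates with the relation \eqref{link}.

\begin{theorem}\label{main1}
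Assume \eqref{standing}, and define the exponents by \eqref{s}, \eqref{K} and \eqref{exponents}. In every equilibrium, for all $i$ and all $t\geq0$,
\begin{align*}
b_i(t)&=a_it+\kappa_i\log(1+t)+O(1),\\
\P_1(\tau_i>t)&\asymp(1+t)^{-\nu_i}e^{-\rho_it},\\
\P_1(\gamma_i>t)&\asymp(1+t)^{-\kappa_i}e^{-a_it},\\
\P_1(\tau_*>t)&\asymp(1+t)^{-K}e^{-s^2t/2}.
\end{align*}
In the bad state, $\P_0(\gamma_i=\infty)\geq\prod_{j\neq i}(1-1/k_j)>0$. The implied constants depend on the parameters of the model but not on the equilibrium.
\end{theorem}

\begin{proof}
Define the errors
\[z_i(t)=b_i(t)-a_it-\kappa_i\log(1+t),\qquad\zeta_i(t)=-\log G^i_1(t)-\rho_it-\nu_i\log(1+t),\]
and let $S=\sum_i\zeta_i$. By \eqref{link} and \eqref{sums},
\begin{equation}\label{zS}
\vert z_i+\zeta_i-S\vert\leq C.
\end{equation}
Fix $t_1<\infty$ and let $M=2+\max_i\sup_{t\leq t_1}\vert z_i(t)\vert$, which is finite since the $\zeta_i$ are continuous. The following inequalities hold on $[0,t_1]$, with constants independent of $t_1$.

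By \eqref{Gupper}, $\zeta_i\geq-\eta_iz_i-C\log M$. Together with \eqref{zS}, this gives
\[\zeta_i\geq-\frac{\eta_i}{1-\eta_i}S-C\log M.\]
Summing over $i$, we find that
\begin{equation}\label{Slow}
S\geq-C\log M.
\end{equation}
Let $R_i=\sup_{t\leq t_1}\zeta_i(t)\geq\zeta_i(0)=0$. By \eqref{zS} and \eqref{Slow},
\begin{equation}\label{zlow}
z_i\geq-R_i-C\log M.
\end{equation}
Lemma~\ref{lower}, applied at each $t\leq t_1$, yields
\[R_i\leq\tfrac34(R_i+C\log M)+C,\]
so $R_i\leq C\log M$. Then \eqref{zlow} gives $z_i\geq-C\log M$, while \eqref{zS} gives $z_i\leq\sum_{j\neq i}R_j+C\leq C\log M$.

We have shown that $M\leq C\log M$, so $M$ is bounded independently of $t_1$. The $\zeta_i$ are then bounded above, and by \eqref{Slow} also below. This proves the first two assertions. The others follow from conditional independence, \eqref{sums} and Proposition~\ref{eq}.
\end{proof}

\begin{remark}\label{exclusion}
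The theorem shows that $\P_1(\tau_i=\infty)>0$ if and only if $\omega_i<s$. For such a firm, $Y^i_t\to\infty$ but $\Phi^{\circ,i}_t\to0$, $\P_1$-a.s. Its tests indicate a good candidate, but the inaction of its rivals outweighs them. These firms contribute to neither $s$ nor $K$.
\end{remark}

\section{Convergence to the exponential model}\label{convergence}

In this section the firms have identical parameters, and we fix a symmetric equilibrium with boundary $b$. The exponents \eqref{exponents} are
\begin{equation}\label{sym}
\eta=\frac1{1+\sqrt N},\qquad\rho=\frac{\omega^2\eta^2}{2},\qquad\nu=\frac3{2\sqrt N},\qquad a=(N-1)\rho,\qquad\kappa=(N-1)\nu.
\end{equation}
We keep the notation $m$, $z$, $D$ and $\beta$, and we put
\[H(t)=(1+t)^\nu e^{\rho t}G_1(t),\qquad H^-=\liminf_{t\to\infty}H(t),\qquad H^+=\limsup_{t\to\infty}H(t).\]
By Theorem~\ref{main1}, $0<H^-\leq H^+<\infty$ and $\vert z\vert\leq M$ for some $M\geq1$. Constants may now depend on the equilibrium. Since $F_\theta=G_\theta^{N-1}$,
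\begin{equation}\label{zH}
z(t)-\beta(t)=D(t)-m(t)=C_0-(N-1)\log H(t)+o(1),
\end{equation}
where $C_0=\log k+(N-1)\log G_0(\infty)$. Our aim is to prove that $H^-=H^+$.

Let $U(t,y)=\P_1(Y_t\leq y,\tau_b>t)\leq G_1(t)$. This function is continuous for $t>0$, because $G_1$ is continuous. We use the following results of Ekstr\"om and Janson \cite[Theorems 2.6 and 2.7, Proposition 3.1]{EJ}, applied to the boundary $(b(t)-\omega^2t/2)/\omega$. Let $t>0$ and $Z_u=y-\omega^2u/2+\omega W_u$, where $W$ is a standard Brownian motion. Then
\[U(t,y)=\inf_{\sigma\leq t}\E\left[G_1(t-\sigma)1_{\{\sigma<t\}}+1_{\{\sigma=t,\,Z_t\geq0\}}\right].\]
The infimum is attained at the \emph{contact time} $t\wedge\inf\{u:Z_u\geq b(t-u)\}$, and
\begin{equation}\label{contact}
U(t,y)=G_1(t)\quad\text{if and only if}\quad y\geq b(t).
\end{equation}
In particular, $U(t-u,Z_u)$, $u<t$, is a submartingale, and it is a martingale up to the contact time.

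We normalise $U$ by setting
\[\bar U(t,x)=(1+t)^\nu e^{\rho t}U(t,m(t)+x),\qquad w(t,x)=e^{-\eta x}\bar U(t,x).\]
Then $w(t,x)\leq H(t)e^{-\eta x}$, with equality if and only if $x\geq z(t)$. The process $Z_u-a(t-u)$ has drift $-\omega^2\eta$. Removing this drift by Girsanov's theorem, we find that
\begin{equation}\label{submart}
e^{3\delta_t(u)/2}\,w\big(t-u,\,x+B_u+\kappa\delta_t(u)\big),\qquad\delta_t(u):=\log\frac{1+t}{1+t-u},
\end{equation}
is a submartingale in $u<t$. It is a martingale up to the contact time, which is now the first $u$ with $x+B_u+\kappa\delta_t(u)\geq z(t-u)$. Note that $\delta_t\geq0$, and that $\delta_t\to0$ locally uniformly as $t\to\infty$.

The first step is to show that $w$ has a single limiting slope far below the boundary, even if $z$ oscillates.

\begin{lemma}\label{far}
For $t\geq1$ we have $0\leq w(t,x)\leq C(1+\vert x\vert)$, and the functions $w(t,\cdot)$ are locally Lipschitz, uniformly in $t$. There is a constant $A\in\R$ such that, for every $\xi\in\R$,
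\begin{equation}\label{slope}
\sup_{x\leq\xi}\,\limsup_{t\to\infty}\,\vert w(t,x)+Ax\vert<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the first passage time of $B$ over $b(u)-au=\kappa\log(1+u)+z(u)$. It has no atoms, by \eqref{girsanov} and the continuity of $G_1$. Let $q(t,\cdot)$ be $(1+t)^{3/2}$ times the density of $B_t-\kappa\log(1+t)$ on $\{T>t\}$. Since $\nu=3/2-\eta\kappa$, formula \eqref{girsanov} gives
\begin{equation}\label{wq}
w(t,x)=\int_{-\infty}^xe^{-\eta(x-y)}q(t,y)\,dy.
\end{equation}
We have $\vert B_T-\kappa\log(1+T)\vert\leq M$, and $T$ is at most the passage time in Lemma~\ref{upper}. Hence, for $t\geq1$,
\begin{equation}\label{qbound}
q(t,y)\leq C(1+\vert y\vert),\qquad\P(T>t)\leq Ct^{-1/2},\qquad\E\vert B_T\vert<\infty.
\end{equation}
The growth and Lipschitz bounds follow from \eqref{wq} and \eqref{qbound}. On $\{u<T\leq u+1\}$, the process $B$ reaches $[\kappa\log(1+u)-M,\infty)$ within one unit of time after $u$. Integrating the bound on $q(u,\cdot)$ against a Gaussian tail, we obtain
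\begin{equation}\label{local}
\P(u<T\leq u+1)\leq Cu^{-3/2},\qquad u\geq1.
\end{equation}

Put $M_1=2M+\kappa\log2$ and fix $x\geq2M_1$. Then $q(t,M-x)$ is $(1+t)^{3/2}$ times the expression \eqref{split} with $l=M+\kappa\log(1+t)$. We examine its three terms after this multiplication.

The first term is $O(t^{-1/2}\log t)$, by \eqref{kernel} and \eqref{qbound}. In the second, replacing $\psi_{t-T}$ by $\psi_t$ causes an error of the same order, since $\E[T\wedge t]\leq C\sqrt t$. Moreover,
\[(1+t)^{3/2}\big(\psi_t(l,x)-\psi_t(l-B_T,x)\big)1_{\{T\leq t/2\}}\longrightarrow-2p_1''(0)\,xB_T,\]
and the left-hand side is dominated by $Cx\vert B_T\vert$. The second term thus converges to $Ax$, where $A=-2p_1''(0)\E[B_T]$.

In the third term we have $0\leq l-B_T\leq M_1\leq x/2$, so
\[\psi_v(l-B_T,x)\leq Cx\,v^{-3/2}e^{-x^2/(8\omega^2v)}.\]
As a function of $v>0$, the right-hand side is unimodal, its integral does not depend on $x$, and its maximum is $Cx^{-2}$. The sum of its suprema over the intervals $(n,n+1]$, $n\geq0$, is therefore bounded uniformly in $x\geq2M_1$. By \eqref{local}, the third term is bounded for large $t$ by a constant independent of $x$.

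We conclude that $\limsup_t\vert q(t,y)+Ay\vert\leq C$ for $y\leq M-2M_1$. By \eqref{wq} and Fatou's lemma, \eqref{slope} holds for $\xi=M-2M_1$. The growth bound extends it to all $\xi$.
\end{proof}

Let $\Gamma(y)=(1+\eta y)e^{-\eta y}$ for $y\geq0$ and $\Gamma(y)=1$ for $y\leq0$. This is the survival function of the gamma distribution with shape $2$ and rate $\eta$.

\begin{lemma}\label{profile}
We have $A>0$. Define $\xi^\pm=\eta^{-1}\log(\eta H^\pm/A)$. Then, for all $x\in\R$,
\[H^-\Gamma(\xi^--x)\leq\liminf_{t\to\infty}\bar U(t,x)\leq\limsup_{t\to\infty}\bar U(t,x)\leq H^+\Gamma(\xi^+-x).\]
\end{lemma}

\begin{proof}
Write $w^+(x)=\limsup_tw(t,x)$ and $w^-(x)=\liminf_tw(t,x)$. Fix $x\leq\xi$ and $h>0$, and let $\sigma$ be the time at which $x+B$ hits $\xi$. Stop the submartingale \eqref{submart} at $\sigma\wedge h$ and let $t\to\infty$. The growth and Lipschitz bounds and Fatou's lemma give
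\[w^+(x)\leq H^+e^{-\eta\xi}\,\P(\sigma\leq h)+\E\left[w^+(x+B_h);\sigma>h\right].\]
The affine function $\ell(x)=H^+e^{-\eta\xi}+A(\xi-x)$ satisfies the same relation with equality. By \eqref{slope}, $w^+-\ell$ is bounded on $(-\infty,\xi]$. Letting $h\to\infty$, we obtain
\begin{equation}\label{line}
w^+(x)\leq H^+e^{-\eta\xi}+A(\xi-x),\qquad x\leq\xi.
\end{equation}
If $A\leq0$, then letting $\xi\to\infty$ contradicts $w^+(M)=H^+e^{-\eta M}>0$. Thus $A>0$. With $\xi=\xi^+$, \eqref{line} is the required upper bound for $x\leq\xi^+$. For $x>\xi^+$ we use $\bar U(t,x)\leq H(t)$.

For the lower bound, let now $\ell(x)=H^-e^{-\eta\xi^-}+A(\xi^--x)$. This is the tangent of the convex function $H^-e^{-\eta x}$ at $\xi^-$, so it lies below that function. Let $\sigma$ be the contact time in \eqref{submart}. On $\{\sigma\leq h\}$, the value of \eqref{submart} at $\sigma$ is at least $(1-\varepsilon_t)\ell(x+B_\sigma)$, for deterministic $\varepsilon_t\to0$. The event $\{\sigma>h\}$ is contained in $E_h=\{x+\max_{u\leq h}B_u\leq M\}$. Stopping both \eqref{submart} and the martingale $\ell(x+B)$ at $\sigma\wedge h$, and letting $t\to\infty$, we get
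\[\ell(x)-w^-(x)\leq\E\left[(\ell-w^-)_+(x+B_h);E_h\right]\leq C\,\P(E_h),\]
where the last step uses \eqref{slope}. As $h\to\infty$ we obtain $w^-\geq\ell$, which is the lower bound for $x\leq\xi^-$. It extends to $x>\xi^-$ since $\bar U(t,\cdot)$ is non-decreasing.
\end{proof}

Next we locate the boundary at times when $H$ is nearly extremal. The proof of part (ii) is a probabilistic form of the usual non-degeneracy argument for obstacle problems.

\begin{lemma}\label{touch}
Let $t_n\to\infty$.
\begin{itemize}
\item[(i)] If $H(t_n)\to H^+$, then $\liminf_nz(t_n)\geq\xi^+$.
\item[(ii)] If $H(t_n)\to H^-$ and $G_1(t_n-u)\geq e^{\rho u/2}G_1(t_n)$ for $0\leq u\leq1$, then $\limsup_nz(t_n)\leq\xi^-$.
\end{itemize}
\end{lemma}

\begin{proof}
If $x<\xi^+$, then $\Gamma(\xi^+-x)<1$. In case (i), Lemma~\ref{profile} gives $\bar U(t_n,x)<H(t_n)$ for large $n$, and so $x<z(t_n)$.

For (ii), fix $\varepsilon>0$ and $h\in(0,1]$ with $\omega^2h\leq\varepsilon$. Start $Z$ at $y_n=m(t_n)+\xi^-+\varepsilon$. Let $\sigma$ be the smallest of the contact time, the time $h$, and the first time at which $\omega\vert W\vert=\varepsilon/2$. Put
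\[L_n=U(t_n-\sigma,Z_\sigma)/G_1(t_n).\]
Since $m$ is increasing, $Z_\sigma\geq m(t_n-\sigma)+\xi^-$. Lemma~\ref{profile} at $x=\xi^-$ and the assumption $H(t_n)\to H^-$ therefore give
\begin{equation}\label{Ln}
L_n\geq e^{\rho\sigma}-\varepsilon_n\geq1+\rho\sigma-\varepsilon_n
\end{equation}
for deterministic $\varepsilon_n\to0$. We claim that, for large $n$,
\[L_n\geq1+\frac\rho2\left(\sigma-W_\sigma^2\right).\]
If $\sigma$ is the contact time, this holds because $L_n=G_1(t_n-\sigma)/G_1(t_n)\geq e^{\rho\sigma/2}$. Otherwise $\sigma+W_\sigma^2\geq\min\{h,\varepsilon^2/(4\omega^2)\}$, and the claim follows from \eqref{Ln}.

Taking expectations and using the martingale property, we obtain $U(t_n,y_n)=G_1(t_n)\E[L_n]\geq G_1(t_n)$. By \eqref{contact}, $b(t_n)\leq y_n$, that is, $z(t_n)\leq\xi^-+\varepsilon$.
\end{proof}

Lemma~\ref{touch} says that an unusually large survival probability requires a high boundary. By Lemma~\ref{bounds} and \eqref{zH}, it makes a firm choose a low one. The two are compatible only if $H$ converges.

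\begin{theorem}\label{main2}
Assume \eqref{standing}, let the $N\geq2$ firms have identical parameters, and put
\[a=\frac{\omega^2}{2}\,\frac{\sqrt N-1}{\sqrt N+1}.\]
For every symmetric equilibrium there are constants $H_\infty>0$ and $\xi\in\R$ such that the following hold as $t\to\infty$.
\begin{itemize}
\item[(i)] The hiring time satisfies
\[\P_1(\tau_*>t)=G_1(t)^N\sim H_\infty^N\,t^{-3\sqrt N/2}\exp\Big(-\frac{N\omega^2t}{2(1+\sqrt N)^2}\Big).\]
For each $u\geq0$, the residual horizon satisfies
\[\P_1(\gamma_i>t+u\,\vert\,\gamma_i>t)\to e^{-au},\qquad\P_0(\gamma_i>t+u\,\vert\,\gamma_i>t)\to1.\]
\item[(ii)] The posterior odds at which a firm hires converge to the threshold of \eqref{osp} with $\lambda_0=0$ and $\lambda_1=a$. That is, with $\alpha_a$ as in \eqref{alpha},
\[\frac cd\,e^{b(t)-D(t)}\to\frac{c\,\alpha_a}{d(\alpha_a-1)}.\]
\item[(iii)] The boundary satisfies
\[b(t)=at+\frac{3(N-1)}{2\sqrt N}\log t+\xi+o(1).\]
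\item[(iv)] Given $\theta=1$ and $\tau_*>t$, the distances $b(t)-Y^i_t$, $i=1,\dots,N$, converge in law to independent gamma variables with shape $2$ and rate $1/(1+\sqrt N)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The upper limit.} Fix $\lambda\in(0,a)$, and choose $t_n\to\infty$ with $H(t_n)\to H^+$. The continuous function $D(t)-\lambda t$ tends to infinity, so it attains its minimum over $[t_n,\infty)$ at some $t_n'$. Lemma~\ref{bounds}(i) gives $\beta(t_n')\leq\beta_\lambda$. Since $m(t)-\lambda t$ is increasing,
\[D(t_n')-m(t_n')\leq D(t_n)-m(t_n).\]
By \eqref{zH}, this implies $H(t_n')\to H^+$. Apply Lemma~\ref{touch}(i) and \eqref{zH} along $t_n'$, and then let $\lambda\uparrow a$. We obtain
\begin{equation}\label{plus}
\xi^++(N-1)\log H^+\leq C_0+\beta_a.
\end{equation}

\emph{The lower limit.} Choose instead $t_n\to\infty$ with $H(t_n)\to H^-$, and let $t_n'$ minimise $e^{\rho t/2}G_1(t)$ over $[0,t_n]$. This function is positive and continuous and tends to zero, so $t_n'\to\infty$. Since $H$ is its product with an increasing function, $H(t_n')\leq H(t_n)$, and hence $H(t_n')\to H^-$. Thus Lemma~\ref{touch}(ii) applies to $t_n'$. Moreover, \eqref{zH} and the definition of $H^-$ give
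\[\limsup_n\big(D(t_n'+u)-D(t_n')\big)\leq au,\qquad u\geq0,\]
so $\liminf_n\beta(t_n')\geq\beta_a$ by Lemma~\ref{bounds}(ii). Inserting both bounds in \eqref{zH}, we obtain
\begin{equation}\label{minus}
\xi^-+(N-1)\log H^-\geq C_0+\beta_a.
\end{equation}
Subtracting \eqref{minus} from \eqref{plus} gives $(\eta^{-1}+N-1)\log(H^+/H^-)\leq0$. Hence $H^+=H^-=:H_\infty$ and $\xi^+=\xi^-=:\xi$, and equality holds in \eqref{plus}. In view of \eqref{sym} and $G_0(\infty)>0$, this proves (i).

\emph{The threshold.} We now know that $D-m$ converges, so Lemma~\ref{bounds}(ii) gives $\liminf_t\beta(t)\geq\beta_a$. Let $t_n\to\infty$ be arbitrary, fix $\lambda\in(0,a)$, and let $t_n'$ again minimise $D(t)-\lambda t$ over $[t_n,\infty)$. Then
\[a(t_n'-t_n)-o(1)\leq D(t_n')-D(t_n)\leq\lambda(t_n'-t_n),\]
so $t_n'-t_n\to0$ and $D(t_n')-D(t_n)\to0$. By parts (iii) and (i) of Lemma~\ref{bounds},
\[\beta(t_n)\leq\beta(t_n')+o(1)\leq\beta_\lambda+o(1).\]
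Letting $\lambda\uparrow a$ shows that $\beta(t)\to\beta_a$, which is (ii). By \eqref{zH} and equality in \eqref{plus}, $z(t)\to\xi$, which is (iii).

Finally, Lemma~\ref{profile}, the monotonicity of $\bar U(t,\cdot)$ and the continuity of $\Gamma$ give
\[\P_1\left(b(t)-Y^i_t\geq y\,\vert\,\tau_i>t\right)=\frac{\bar U(t,z(t)-y)}{H(t)}\to\Gamma(y).\]
The signals remain independent under $\P_1(\,\cdot\,\vert\,\tau_*>t)$, so (iv) follows.
\end{proof}

\section{An example: two firms of different ability}

Let $N=2$ and $\omega_1\geq\omega_2$, and assume \eqref{standing}. If firm $1$ were alone, it would use a constant boundary for $Y^1$. A good candidate would then still be waiting at time $t$ with probability of order $t^{-3/2}e^{-\omega_1^2t/8}$. With both firms present, Theorem~\ref{main1} gives the order $t^{-K}e^{-s^2t/2}$ in every equilibrium, where
\[(s,K)=\begin{cases}
\left(\dfrac{\omega_1}2,\ \dfrac32\right),&\omega_2<\omega_1/2,\\[3mm]
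\left(\dfrac{\omega_1}2,\ \dfrac74\right),&\omega_2=\omega_1/2,\\[3mm]
\left(\omega_1+\omega_2-\sqrt{2\omega_1\omega_2},\ \dfrac{3(\omega_1+\omega_2)}{2\sqrt{2\omega_1\omega_2}}\right),&\omega_2>\omega_1/2.
\end{cases}\]

In the first case the rival changes the boundary of firm $1$ only by a bounded amount, however impatient the rival is. The horizon of firm $1$ is then infinite with positive probability in both states. In the second case its horizon in the good state has a tail of order $t^{-1/2}$, and $b_1(t)=\frac12\log(1+t)+O(1)$. Only in the third case do both firms face a horizon with an exponentially decaying tail in the good state.

\section{An example: many identical firms}

Consider a symmetric equilibrium between $N$ identical firms, again under \eqref{standing}. Hiring breaks even at the posterior odds $c/d$. By Theorem~\ref{main2}, in the long run a firm waits until its odds exceed this level by the factor $\alpha_a/(\alpha_a-1)$.

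The rate $a$ increases with $N$, so this factor decreases. However, $a<\omega^2/2$ for every $N$, and solving \eqref{alpha} with $\lambda=\omega^2/2$ shows that
\[\frac{\alpha_a}{\alpha_a-1}\ \downarrow\ 1+\frac{1}{\sqrt{1+2r/\omega^2}}>1\qquad\text{as }N\to\infty.\]
Here the limit in $t$ is taken before the limit in $N$. No number of privately informed competitors therefore brings the long-run threshold down to the break-even level.

Competition also limits the effect of patience. For a single firm with no horizon, the factor $\alpha_0/(\alpha_0-1)$ tends to infinity as $r\downarrow0$. For fixed $N\geq2$ we have instead $\alpha_a\to1+2a/\omega^2$, and so
\[\frac{\alpha_a}{\alpha_a-1}\ \uparrow\ \frac{2\sqrt N}{\sqrt N-1}\qquad\text{as }r\downarrow0,\]
whatever the signal-to-noise ratio.

\begin{thebibliography}{99}

\bibitem{Bai} G.~Bai. Private information acquisition and preemption: a strategic Wald problem. arXiv:2207.02898, 2022.

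\bibitem{BBHR} J.~Berestycki, \'E.~Brunet, S.~C.~Harris and M.~Roberts. Vanishing corrections for the position in a linear model of FKPP fronts. {\em Comm. Math. Phys.}, 349:857--893, 2017.

\bibitem{BLM} C.~Bobtcheff, R.~Levy and T.~Mariotti. Negative results in science: blessing or (winner's) curse? Working paper, 2021.

\bibitem{Br} M.~Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. {\em Mem. Amer. Math. Soc.}, 44(285), 1983.

\bibitem{CZ} S.~Campbell and Y.~Zhang. A mean field game of sequential testing. arXiv:2403.18297, 2024.

\bibitem{DE} T.~De~Angelis and E.~Ekstr\"om. Playing with ghosts in a Dynkin game. {\em Stochastic Process. Appl.}, 130:6133--6156, 2020.

\bibitem{EJ} E.~Ekstr\"om and S.~Janson. The inverse first-passage problem and optimal stopping. {\em Ann. Appl. Probab.}, 26:3154--3177, 2016. Statements are numbered as in arXiv:1508.07827.

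\bibitem{EW} E.~Ekstr\"om and Y.~Wang. Stopping problems with an unknown state. arXiv:2206.10973, 2022.

\bibitem{EK} N.~El~Karoui. Les aspects probabilistes du contr\^ole stochastique. In {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876, pages 73--238. Springer, 1981.

\bibitem{ELM} N.~El~Karoui, J.-P.~Lepeltier and A.~Millet. A probabilistic approach to the reduite in optimal stopping. {\em Probab. Math. Statist.}, 13:97--121, 1992.

\bibitem{GG} G.~Gaitsgori and R.~Groenewald. A Dynkin game with independent processes and incomplete information. arXiv:2310.03124, 2023.

\bibitem{HMST} M.~Harel, E.~Mossel, P.~Strack and O.~Tamuz. Rational groupthink. {\em Quart. J. Econ.}, 136:621--668, 2021.

\bibitem{HS} H.~A.~Hopenhayn and F.~Squintani. Preemption games with private information. {\em Rev. Econ. Stud.}, 78:667--692, 2011.

\bibitem{HST} W.~Huang, P.~Strack and O.~Tamuz. Learning in repeated interactions on networks. {\em Econometrica}, 92:1--27, 2024.

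\bibitem{Kim} I.~J.~Kim. The analytic valuation of American options. {\em Rev. Financ. Stud.}, 3:547--572, 1990.

\bibitem{Liu} S.~L.~Liu. Faster than autarky. arXiv:2612.00118, 2026.

\bibitem{MS} G.~Moscarini and F.~Squintani. Competitive experimentation with private information: the survivor's curse. {\em J. Econ. Theory}, 145:639--660, 2010.

\bibitem{NRR} J.~Nolen, J.-M.~Roquejoffre and L.~Ryzhik. Convergence to a single wave in the Fisher--KPP equation. {\em Chin. Ann. Math. Ser. B}, 38:629--646, 2017.

\bibitem{PS} G.~Peskir and A.~Shiryaev. {\em Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, Basel, 2006.

\end{thebibliography}

\end{document}
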